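# Computing the Pareto Set of a Bicriteria Linear Program with One Solver Call per Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto set of a bicriteria linear program whose criteria are bounded below is a polygonal line in the criterion space. If it has $L$ segments, the method of Dubeau and Ntigura Habingabwa finds it with at most $2L+3$ calls to a linear program solver. Dichotomic search with lexicographic initialization uses $2L+1$. We show that $L+2$ calls suffice when the data are rational and the solver is exact. Each call adds at most one constraint to the original program, ties may be broken arbitrarily, and only the optimal value is read. A second algorithm reads optimal solutions and, for real data, reaches any prescribed accuracy in at most $L+2$ calls. We also prove lower bounds for exact algorithms that observe the problem only through criterion values. In this model $L+2$ is optimal in the worst case, provided the known bound on the size of the numbers is large enough. Without such a bound $2L+3$ calls can be necessary, and a deterministic algorithm restricted to weighted sums can need $2L+1$.

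**Keywords:** Bicriteria Linear Program, Pareto Set, Criterion Space, Linear-Fractional Program, Lower Bound, Diet Formulation

## 1. Introduction

A regulator who taxes the nitrogen or phosphorus excreted by livestock needs to know which diet a producer will choose at each tax level. For a linear model, the answer is given by the Pareto set of the bicriteria problem of minimizing cost and excretion. Its extreme points describe the diets chosen, and its slopes give the tax levels at which the choice changes [1].

In the criterion space this set consists of $L$ segments and $L+1$ extreme points. The cost of computing it is usually measured in calls to a linear program solver. Dubeau and Ntigura Habingabwa [1, Theorem 4.11] proved that $2L+3$ calls suffice, even if the solver returns nothing but an arbitrary optimal solution. Roughly speaking, one call finds each extreme point and another confirms each segment. We show that for rational data a single call can do both, which lowers the count to $L+2$.

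Section 2 states the problem, and Section 3 bounds how flat a corner of the Pareto set can be. Section 4 gives two algorithms and ends with the main result, Theorem 4.5. Section 5 gives the lower bounds.

The earlier call bounds known to us all have leading term at least $2L$. Benson's method [2] needs at most $2L+4$ calls and uses dual information. Dichotomic search [3] [4] [5] needs $2L+1$ calls for $L\ge1$, if the two initial calls return the end points of the Pareto set. Csirmaz [6] treats any number of criteria with one oracle call per vertex and one per facet, which gives $2L+O(1)$ here. Bökler, Ehrgott, Morris and Mutzel [7] move along the Pareto set as we do, but solve two lexicographic programs per step. Prasad and Karwan [8] also proposed a method for ordinary single criterion software. The parametric simplex method is of a different kind: it needs access to bases, and it may pivot many times on one segment.

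Our tools are classical. The first algorithm is a gift wrapping procedure [9] whose tangents are computed by the Charnes–Cooper transformation [10]. Diakonikolas and Yannakakis [11] used a related construction, with tangents to a shifted curve, to obtain smallest approximate Pareto sets. The second algorithm uses perturbation and continued fraction rounding, as in [12]. Hiding a point from an algorithm, as we do in Section 5, is a standard argument in geometric probing [13]. The contribution of this paper is the count $L+2$ together with the lower bounds.

Finally, Section 6 gives the resulting counts for the pig diet problems of [1].

## 2. Bicriteria Linear Programming Problem

We consider

$$(P)\qquad \min\ (z_1,z_2)=(c_1x,\,c_2x)\quad\text{subject to}\quad x\in\mathcal S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},$$

where $A$ has $m\ge1$ rows. Let $C$ be the matrix with rows $c_1,c_2$, and let $\mathcal S_c=C\mathcal S$.

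Throughout, $\mathcal S$ is nonempty and both criteria are bounded below on it. The solver is exact and may return any optimal solution. We do not assume that $\mathcal S$ is bounded or that the problem is nondegenerate.

## 3. Structure of the Pareto Set

### 3.1. Geometric Structure

Let $\mathcal U=\mathcal S_c+\mathbb R^2_+$, and denote the vertices of this polyhedron by $Q_l=(u_l,v_l)$, with

$$u_0<\dots<u_L,\qquad v_0>\dots>v_L.$$

The Pareto set $\mathcal E_c$ in the criterion space is the polygonal line through $Q_0,\dots,Q_L$. We call $[Q_{l-1},Q_l]$ *segment $l$*. For $1\le l\le L$ put

$$\sigma_l=\frac{v_{l-1}-v_l}{u_l-u_{l-1}},\qquad \kappa_l=v_l+\sigma_lu_l,$$

and set $\sigma_0=+\infty$, $\sigma_{L+1}=0$. The $\sigma_l$ are strictly decreasing, and

$$z_2+\sigma_lz_1\ge\kappa_l\quad\text{on }\mathcal U\qquad(1\le l\le L).\tag{1}$$

For $s>0$, the set of minimizers of $z_2+sz_1$ on $\mathcal S_c$ is $\{Q_l\}$ if $\sigma_{l+1}<s<\sigma_l$, and is segment $l$ if $s=\sigma_l$. In particular, the tax levels $\mu$ at which the minimizer of $z_1+\mu z_2$ changes are the numbers $1/\sigma_l$.

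### 3.2. Rational Data

A positive integer $N$ is a *size bound* for $(P)$ if each $Q_l$ can be written as $(\alpha_l/\gamma_l,\beta_l/\gamma_l)$ with integers satisfying $|\alpha_l|,|\beta_l|\le N$ and $1\le\gamma_l\le N$.

**Theorem 3.1.** *If the entries of $A,b,C$ are integers of absolute value at most $H\ge1$, then $N=(mH)^{m+1}$ is a size bound.*

*Proof.* Each $Q_l$ is the only minimizer of some weighted sum on $\mathcal S_c$, so $Q_l=Cx$ for a basic feasible solution $x$. By Cramer's rule, the at most $m$ nonzero components of $x$ are ratios of determinants with a common denominator. These determinants have absolute value at most $m!\,H^m\le(mH)^m$. The numerators of $Cx$ are therefore at most $mH(mH)^m$ in absolute value. ∎

By clearing denominators, we can thus read a size bound from any rational data without calling the solver. Its bit length is polynomial in that of the data.

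**Theorem 3.2.** *Let $N$ be a size bound and let $1\le l\le L$. Then:*

1) *$u_l-u_{l-1}\ge N^{-2}$ and $1/(2N^2)\le\sigma_l\le2N^2$;*

2) *$\sigma_{l+1}/(\sigma_l-\sigma_{l+1})\le4N^4$;*

3) *$(\sigma_l-\sigma_{l+1})(u_l-u_{l-1})\ge1/(2N^3)$;*

4) *$(\sigma_l-\sigma_{l+1})(u_{l+1}-u_l)\ge1/(2N^3)$ if $l<L$.*

*Proof.* Both $u_l-u_{l-1}$ and $v_{l-1}-v_l$ have the form $a/(\gamma_{l-1}\gamma_l)$ with an integer $1\le a\le2N^2$. Hence $\sigma_l$ is a ratio of two such integers, and 1) follows. For $l=L$, statement 2) is trivial and 3) follows from $v_{L-1}-v_L\ge N^{-2}$.

Let $l<L$, and write $\sigma_l=a/a'$ and $\sigma_{l+1}=e/e'$ as such ratios. The quotient in 2) equals $ea'/(ae'-ea')\le4N^4$. Next, the positive number

$$(\sigma_l-\sigma_{l+1})(u_l-u_{l-1})(u_{l+1}-u_l)$$

is the absolute value of the determinant with rows $(u_j,v_j,1)$ for $j=l-1,l,l+1$. It is therefore at least $1/(\gamma_{l-1}\gamma_l\gamma_{l+1})$. Dividing by $u_{l+1}-u_l\le2N^2/(\gamma_l\gamma_{l+1})$ gives 3). Dividing by $u_l-u_{l-1}\le2N^2/(\gamma_{l-1}\gamma_l)$ gives 4). ∎

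For arbitrary real data, define

$$\delta_0=\min\Big\{1,\ \frac1{\sigma_1},\ \sigma_L,\ \min_{1\le l\le L}(\sigma_l-\sigma_{l+1})(u_l-u_{l-1})\Big\}>0,$$

with $\delta_0=1$ if $L=0$. Theorem 3.2 shows that $\delta_0\ge1/(2N^3)$ for every size bound $N$.

## 4. Computation of the Pareto Set

### 4.1. Preliminaries

A call whose objective is parallel to a segment may return any point of that segment, and so need not reveal an extreme point. We give two ways to avoid this.

The first is to draw the tangent to $\mathcal S_c$ from a point slightly below the Pareto set. For $Z=(p,q)$ and $\delta>0$, consider the following program in the variables $y\in\mathbb R^n$ and $t\in\mathbb R$:

$$(T(Z,\delta))\qquad\begin{cases}\min\ c_2y-(q-\delta)t\\ \text{subject to}\quad Ay=tb,\quad c_1y-pt=1,\quad y\ge0,\ t\ge0.\end{cases}$$

**Theorem 4.1.** *Let $Z=(p,q)\ne Q_l$ lie on segment $l$, and suppose that some point of $\mathcal S_c$ satisfies $z_1>p$ and $z_2<q-\delta$. Then $(T(Z,\delta))$ has a finite optimal value $-s<0$. Every optimal solution has $t>0$, and the point $Z'=(p',q')=Cy/t$ has the following properties:*

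1) *$z_2+s(z_1-p)\ge q-\delta$ on $\mathcal S_c$, with equality at $Z'$;*

2) *$Z'\in\mathcal E_c$ and $p'\ge u_l$;*

3) *if $Z=Q_{l-1}$ and $\delta<\delta_0$, then $Z'=Q_l$.*

*Proof.* Through $x=y/t$ and $t=1/(c_1x-p)$, the feasible solutions with $t>0$ correspond to the points $x\in\mathcal S$ with $c_1x>p$. The objective at such a solution is

$$\frac{z_2-q+\delta}{z_1-p},\qquad z=Cx.$$

It is at least $-\sigma_l$ by (1), and by hypothesis it is negative somewhere. If $t=0$, then $y$ is a recession direction of $\mathcal S$. Since $z_2$ is bounded below, the objective $c_2y$ is then nonnegative. Hence the optimum exists, is negative, and is attained only with $t>0$.

The inequality in 1) therefore holds at all points of $\mathcal S_c$ with $z_1>p$, with equality at $Z'$. These points form a neighborhood of $Z'$ in $\mathcal S_c$. By convexity, $Z'$ minimizes $z_2+sz_1$ on all of $\mathcal S_c$. This proves 1), and $Z'\in\mathcal E_c$ because $s>0$.

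Suppose that $p'<u_l$. Since $p'>p\ge u_{l-1}$, the point $Z'$ lies strictly inside segment $l$. Then $s=\sigma_l$, and equality must hold in 1) at $Z$ as well. This gives $q=q-\delta$, which is false, so 2) holds.

Finally, let $Z=Q_{l-1}$ and suppose that $p'>u_l$. Then $l<L$ and $s\le\sigma_{l+1}$. Applying 1) at $Q_l$ gives

$$\delta\ge(\sigma_l-s)(u_l-u_{l-1})\ge(\sigma_l-\sigma_{l+1})(u_l-u_{l-1})\ge\delta_0.$$

This proves 3). ∎

The second way is to shift the line of a known segment slightly inward and use it as a constraint. Define

$$\omega_0=\min\{c_2x\mid x\in\mathcal S,\ c_1x\le u_0+\delta\},$$

$$\omega_l=\min\{c_2x\mid x\in\mathcal S,\ (c_2+\sigma_lc_1)x\le\kappa_l+\delta\}\qquad(1\le l\le L).$$

**Theorem 4.2.** *Let $N$ be a size bound and $\delta=1/(9N^6)$. Then $\omega_l=v_l-\delta\theta_l$ for $0\le l\le L$, where*

$$\theta_0=\sigma_1,\qquad\theta_l=\frac{\sigma_{l+1}}{\sigma_l-\sigma_{l+1}}\quad(1\le l\le L).$$

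*Moreover, $v_l$ is the unique fraction with denominator at most $N$ that is nearest to $\omega_l$.*

*Proof.* For $l=L$, the point $Q_L$ satisfies the added constraint and minimizes $z_2$. Thus $\omega_L=v_L$, and also $\theta_L=0$.

For $l=0<L$, inequality (1) gives $z_2\ge\kappa_1-\sigma_1(u_0+\delta)=v_0-\delta\sigma_1$ at every feasible point. This value is attained at $Q_0+\delta(1,-\sigma_1)$, which lies on segment 1 by Theorem 3.2, part 1).

For $0<l<L$, put $\tau=\delta/(\sigma_l-\sigma_{l+1})$. By Theorem 3.2, part 4), the point $Y=Q_l+\tau(1,-\sigma_{l+1})$ lies on segment $l+1$. Every feasible point satisfies

$$z_2+\sigma_{l+1}z_1\ge\kappa_{l+1},\qquad z_2+\sigma_lz_1\le\kappa_l+\delta,$$

and both inequalities are tight at $Y$. Multiply the first by $\sigma_l$ and subtract the second multiplied by $\sigma_{l+1}$. This gives a lower bound on $(\sigma_l-\sigma_{l+1})z_2$ that is attained at $Y$. Hence $\omega_l=v_l-\tau\sigma_{l+1}=v_l-\delta\theta_l$.

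In all cases $0\le\theta_l\le4N^4$, so $|v_l-\omega_l|\le4/(9N^2)<1/(2N^2)$. Distinct fractions with denominators at most $N$ differ by at least $N^{-2}$, which proves the last statement. ∎

We write $\langle\omega\rangle_N$ for this nearest fraction. Continued fractions compute it in time polynomial in the bit lengths of $\omega$ and $N$ [12, Section 5.1].

### 4.2. Algorithms

**Algorithm A (tangents).** The input is $(P)$ and a number $0<\delta<1$.

STEP 0. Initialization.

(A) Minimize $z_1+\delta z_2$ on $\mathcal S$, and let $Z=(p,q)$ be the image of the solution.

(B) Minimize $\delta z_1+z_2$ on $\mathcal S$, and let $Z^*=(p^*,q^*)$ be the image of the solution.

(C) Start a list with $Z$.

STEP 1. While $p<p^*$ and $q-\delta>q^*$, solve $(T(Z,\delta))$, set $Z=(p,q):=Cy/t$, and append $Z$ to the list.

STEP 2. If $p<p^*$, append $Z^*$. Output the list.

Each listed point comes with an efficient solution, which in STEP 1 is $x=y/t$.

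**Algorithm B (optimal values only).** The input is $(P)$ and a size bound $N$. Set $\delta=1/(9N^6)$.

STEP 0. Initialization.

(A) Compute $u_0=\min\{c_1x\mid x\in\mathcal S\}$, and then $\omega_0$.

(B) Set $v_0:=\langle\omega_0\rangle_N$, $\sigma_1:=(v_0-\omega_0)/\delta$ and $l:=1$.

STEP 1. While $\sigma_l>0$, do the following.

(A) Set $\kappa_l:=v_{l-1}+\sigma_lu_{l-1}$ and compute $\omega_l$.

(B) Set $v_l:=\langle\omega_l\rangle_N$ and $u_l:=(\kappa_l-v_l)/\sigma_l$.

(C) Set $\theta_l:=(v_l-\omega_l)/\delta$ and $\sigma_{l+1}:=\sigma_l\theta_l/(1+\theta_l)$, and increase $l$ by one.

STEP 2. Output the points $(u_l,v_l)$ computed.

### 4.3. Complexity

We first analyze Algorithm A for real data. Put $\rho=\max\{1,\ u_L-u_0,\ v_0-v_L\}$.

**Theorem 4.3.** *For every $0<\delta<1$, Algorithm A makes at most $L+2$ calls and lists only points of $\mathcal E_c$. For every $Q\in\mathcal E_c$, the polygonal line through the listed points contains a point $Y\le Q+\delta\rho\,(1,1)$.*

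*Proof.* Both initial points lie on $\mathcal E_c$. An iteration starts with $p<p^*\le u_L$, so $Z$ lies on some segment $l$ with $Z\ne Q_l$. The point $Z^*$ meets the hypothesis of Theorem 4.1. The next point therefore lies on $\mathcal E_c$ and has abscissa at least $u_l$. Thus $l$ increases strictly from one iteration to the next, and there are at most $L$ iterations.

Now let $Q=(u,v)\in\mathcal E_c$. There are four cases.

1) The abscissa $u$ lies between those of a point $Z$ and its successor $Z'$ from STEP 1. By Theorem 4.1, $Q$ is on or above the line through $(p,q-\delta)$ and $Z'$. The chord $[Z,Z']$ is at most $\delta$ above this line, so we take its point with abscissa $u$.

2) The abscissa $u$ lies between those of $Z$ and $Z^*$, where $Z^*$ was appended in STEP 2. The ordinates of $Q$ and of the chord then lie in $[q^*,q]$, an interval of length at most $\delta$.

3) The point $Q$ is to the left of the first listed point $(p,q)$. Then $q\le v$. The inequality $p+\delta q\le u+\delta v$ gives $p\le u+\delta\rho$.

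4) The point $Q$ is to the right of the last listed point. That point has abscissa between $p^*$ and $u$, so its ordinate is at most $q^*$. The inequality $\delta p^*+q^*\le\delta u+v$ gives $q^*\le v+\delta\rho$. ∎

**Theorem 4.4.** *If $\delta<\delta_0$, Algorithm A outputs exactly $Q_0,\dots,Q_L$ and makes $L+2$ calls.*

*Proof.* Since $1/\delta>\sigma_1$ and $\delta<\sigma_L$, STEP 0 gives $Z=Q_0$ and $Z^*=Q_L$. If $Z=Q_{l-1}$ with $l\le L$, then $p<p^*$ and

$$q-q^*\ge\sigma_l(u_l-u_{l-1})\ge\delta_0>\delta.$$

So an iteration takes place, and it returns $Q_l$ by Theorem 4.1. The loop stops at $Q_L$. ∎

**Theorem 4.5 (main result).** *Let $N$ be a known size bound for $(P)$; for rational data one is given by Theorem 3.1. Then $Q_0,\dots,Q_L$ can be computed exactly with $L+2$ calls to an exact linear program solver, however it breaks ties. This can be done in either of two ways:*

1) *by Algorithm A with $\delta=1/(3N^3)$, which reads only optimal primal solutions, adds at most one variable and one constraint in each call, and gives an efficient solution for each $Q_l$;*

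2) *by Algorithm B, which reads only optimal values and adds at most one inequality in each call.*

*In both cases, the parameters introduced in the calls have $O(\log(2N))$ bits.*

*Proof.* Part 1) follows from Theorem 4.4, because $\delta_0\ge1/(2N^3)$.

For part 2), Theorem 4.2 shows that STEP 0 finds $Q_0$ and $\sigma_1$ with two calls. Suppose that $Q_{l-1}$ and $\sigma_l>0$ are known. By Theorem 4.2, the next call yields $v_l$ and $\theta_l$. The equation of segment $l$ then gives $u_l$, and solving the definition of $\theta_l$ gives $\sigma_{l+1}$. The first slope to vanish is $\sigma_{L+1}$, so there are exactly $L$ iterations.

The parameters are $\delta$, $u_l$, $v_l$, $\sigma_l$, $\kappa_l$ and sums of two of them. Their numerators and denominators are bounded by a fixed power of $2N$. ∎

## 5. Lower Bounds

### 5.1. The Model

An algorithm that reads $A,b,C$ can solve linear programs without any call, so a lower bound must restrict access to the problem. It must also charge for size, since several programs can be merged into one. Let

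$$K=\{(Cy,t)\mid Ay=tb,\ y\ge0,\ t\ge0\}\subset\mathbb R^3 .$$

A *call with $k$ blocks* is a linear program

$$\min\ g\xi+\sum_{i=1}^kg_iw_i\quad\text{subject to}\quad G\xi+\sum_{i=1}^kG_iw_i\ge d,\qquad w_1,\dots,w_k\in K,$$

where $\xi$ is a vector of free variables and the algorithm chooses all coefficients. Such a call counts as $k$ calls. The answer is "infeasible", "unbounded", or an optimal $(\xi,w_1,\dots,w_k)$.

A *criterion-space algorithm* learns about $(P)$ only from these answers, and possibly from a size bound. It is *exact* on a class of problems if it outputs $Q_0,\dots,Q_L$ for every problem in the class and every correct solver.

Weighted sums, programs with constraints on the criteria, and the programs $(T(Z,\delta))$ are all calls with one block. The model therefore contains the algorithm of [1] and both of ours. It does not contain methods that inspect bases or individual decision variables.

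For a linear form $h$ on $\mathbb R^3$ and a point $R\in\mathbb R^2$, we write $h(R)$ for $h(R,1)$.

**Theorem 5.1.** *To each block of an answered call one can attach a linear form that is nonnegative on $K$, with the following property. The answer remains correct for every cone $K'\supseteq K$ on which all the attached forms are nonnegative.*

*Proof.* If the call is unbounded, attach zero forms.

If its optimal value is $\nu$, duality gives $\pi\ge0$ with $\pi G=g$ and $\pi d=\nu$, such that each $h_i=g_i-\pi G_i$ is nonnegative on $K$. At any point feasible for $K'$, the objective equals

$$\pi\Big(G\xi+\sum_iG_iw_i\Big)+\sum_ih_i(w_i)\ge\nu .$$

If the call is infeasible, Farkas' lemma gives $\pi\ge0$ with $\pi G=0$ and $\pi d>0$, such that each $h_i=-\pi G_i$ is nonnegative on $K$. A point feasible for $K'$ would give $\pi d\le-\sum_ih_i(w_i)\le0$, which is impossible. ∎

To *add a point* $R\notin\mathcal U$ to $(P)$ means to pass to the problem with criteria $Cy+rR$ and constraints

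$$Ay=tb,\qquad t+r=1,\qquad y\ge0,\ t\ge0,\ r\ge0.$$

Its cone is $K+\mathbb R_+(R,1)$. Its criteria are bounded below, its Pareto set differs from $\mathcal E_c$, and its efficient extreme points are among $R,Q_0,\dots,Q_L$. We use the points

$$R_0(\eta)=Q_0+(-\eta,1),\qquad R_{L+1}(\eta)=Q_L+(1,-\eta),$$

$$R_l(\eta)=\tfrac12(Q_{l-1}+Q_l)-(0,\eta)\qquad(1\le l\le L).$$

For $\eta>0$, none of them lies in $\mathcal U$.

Every polygon is the set $\mathcal S_c$ of some problem: take for $\mathcal S$ a standard simplex and for the columns of $C$ the vertices. The *filled problem* of a Pareto set is the one obtained in this way from

$$\mathcal S_c=\mathcal U\cap\{z_1\le u_L+2,\ z_2\le v_0+2\}.$$

### 5.2. Optimality of $L+2$

**Theorem 5.2.** *Let $(P)$ have rational efficient extreme points. There is $N_0$ such that the following holds for every $N\ge N_0$. Every criterion-space algorithm that is exact on the problems with size bound $N$ makes at least $L+1$ calls on $(P)$, whichever solver is used. If $(P)$ is a filled problem, it makes at least $L+2$.*

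*Proof.* Let $1\le l\le L$ and $j\ne l$. The point $R_j(0)$ is strictly above the line of segment $l$, and $R_l(0)$ is the midpoint of that segment. For small $\eta>0$, the segment $[R_l(\eta),R_j(\eta)]$ therefore crosses this line near $R_l(0)$, and so meets $\mathcal S_c$.

In a filled problem, the midpoint of $[R_0(0),R_{L+1}(0)]$ is interior to $\mathcal S_c$. Hence $[R_0(\eta),R_{L+1}(\eta)]$ also meets $\mathcal S_c$ for small $\eta$.

Fix such a rational $\eta>0$. Call $R_0(\eta),\dots,R_L(\eta)$ test points, and include $R_{L+1}(\eta)$ in the filled case. Choose $N_0$ to bound the numerators and common denominators of the test points and of the $Q_l$.

The segment between any two test points meets $\mathcal S_c$. A form that is nonnegative on $K$ is thus negative at no more than one test point. If the algorithm uses fewer blocks than there are test points, all the attached forms are nonnegative at some test point $R$.

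By Theorem 5.1, every answer remains correct when $R$ is added. The new problem has size bound $N$ and a different Pareto set, yet the algorithm can receive the same answers and produce the same output. This contradicts exactness. ∎

### 5.3. Necessity of the Two Ingredients

Theorem 4.5 uses a size bound, and it uses calls other than weighted sums. The next two results show that neither can be dropped. The first also shows that the bound of [1] is optimal for exact computation with arbitrary real data.

**Theorem 5.3.** *For every filled problem there is a correct solver with which every criterion-space algorithm that is exact on all problems, with no size bound given, makes at least $2L+3$ calls.*

*Proof.* Let $V_1,V_2,\dots$ be the vertices of the polygon $\mathcal S_c$. Write each block as $w_i=\sum_jy_{ij}(V_j,1)$ with $y_{ij}\ge0$. The corresponding dual constraints are $h_i(V_j)\ge0$. By the Goldman–Tucker theorem [14], a linear program with a finite optimum has a strictly complementary pair of optimal primal and dual solutions. We let the solver return the primal member of such a pair, and attach the forms of the dual member. Thus

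$$y_{ij}+h_i(V_j)>0\quad\text{for all }i,j.\tag{2}$$

Next we assign *witnesses* in $K$ to each block.

- If the call has an optimal solution, the witness is $w_i$.
- If it is unbounded, choose a feasible point and an improving recession direction, with components $w_i$ and $r_i$ in this block. The witnesses are $w_i+r_i$ and $r_i$.
- If it is infeasible, there is no witness.

For $0\le j\le L+1$, let $F_j$ be the side of $\mathcal S_c$ with midpoint $R_j(0)$. A block *guards* $F_j$ if its form $h$ is nonzero and $h(R_j(0))=0$. In that case $h$ vanishes on all of $F_j$. A block *guards* $Q_l$ if one of its witnesses is a positive multiple of $(Q_l,1)$.

We claim that a block guards at most one of these $2L+3$ objects.

- It cannot guard two sides, since two sides are not collinear.
- It cannot guard two vertices, since $r_i$ lies on any extreme ray of $K$ that contains $w_i+r_i$.
- It cannot guard both a side and a vertex. For an unbounded call the form is zero, and for an infeasible call there is no witness. For an optimal solution, guarding $Q_l$ forces $y_{ij}=0$ at every other vertex. By (2), the form is positive at all those vertices, so it vanishes on no side.

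Suppose that the algorithm uses fewer than $2L+3$ blocks. Then some object is unguarded.

If it is $F_j$, every attached form is either zero or positive at $R_j(0)$. For small $\eta>0$ they are all nonnegative at $R_j(\eta)$. By Theorem 5.1, all answers remain correct when this point is added.

If it is $Q_l$, cut from the polygon a corner at $Q_l$ so small that the finitely many witnesses remain in the new cone. Optimal solutions remain optimal, infeasible calls remain infeasible, and unbounded calls remain unbounded.

In both cases the same answers are correct for a problem with a different Pareto set, which contradicts exactness. ∎

**Theorem 5.4.** *For every $L\ge1$ there is $N_1$ such that the following holds for every $N\ge N_1$. Suppose that a deterministic criterion-space algorithm calls only nonnegative weighted sums and is exact on the problems with size bound $N$. Then, with a suitable solver, it makes at least $2L+1$ calls on some such problem with $L$ segments.*

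*Proof.* Put $M=4(L+1)L^{2L}+1$ and $N_1=4M(L^2+1)$. For $e\in\{1,\dots,M\}^{L+1}$, let $\mathcal S_c$ be the convex hull of the points

$$Q_l=\big(l,\ M(L-l)^2+e_l\big),\qquad0\le l\le L.$$

The $\sigma_l$ for $1\le l\le L$ are strictly decreasing positive integers, so these points are the efficient extreme points. The solver returns the optimal $Q_l$ of least index.

A call minimizes $z_2+sz_1$ for some $s\in[0,\infty]$, where $s=\infty$ means minimizing $z_1$. We say that it is *near* segment $l$ if $|s-\sigma_l|<1/2$. A call is near at most one segment, and it then returns an end point of that segment.

Every segment needs a near call. Indeed, for finite $s$ the objective at the midpoint of segment $l$ exceeds its value at the better end point by $|s-\sigma_l|/2$. If the call is not near segment $l$, its answer therefore remains correct when $R_l(1/4)$ is added. The same is clear for $s=\infty$. The enlarged problem still has size bound $N_1$.

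Suppose that the algorithm makes at most $2L$ calls for every $e$. Call $e$ *bad for $i$* if the algorithm makes a call near a segment with end point $Q_i$ when no earlier call has returned $Q_i$.

Fix all $e_j$ with $j\ne i$. Until $Q_i$ is returned, every answer is one of $L$ fixed points. Hence all calls up to and including the first that returns $Q_i$ use values of $s$ from a set that does not depend on $e_i$. This set has at most

$$1+L+\dots+L^{2L-1}\le2L^{2L}$$

elements. Each element is near a given segment with end point $Q_i$ for at most one value of $e_i$, and there are at most two such segments. So the proportion of vectors $e$ that are bad for $i$ is at most $4L^{2L}/M<1/(L+1)$.

Consequently some $e$ is bad for no $i$. For this problem there are at least $L$ near calls, one for each segment. Each is made after both end points of its segment have been returned, so it returns no new point. The $L+1$ extreme points are therefore first returned by $L+1$ other calls. This makes at least $2L+1$ calls, a contradiction. ∎

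## 6. Application: Pig Diet Formulation

The diet model of [1] has decimal coefficients, so Theorem 4.5 applies after slack variables are introduced. The table compares the call counts reported there with those given by the theorem. The last column is deduced from the reported values of $L$ and is not the result of a new numerical experiment.

| Criteria | $L$ | Calls reported in [1] | Calls by Theorem 4.5 |
|---|---|---|---|
| Cost and nitrogen | 10 | 22 | 12 |
| Cost and phosphorus | 22 | 45 | 24 |
| Nitrogen and phosphorus | 5 | 12 | 7 |

In the first two problems, the critical tax levels $1/\sigma_l$ are obtained with no further call.

The value of $\delta$ derived from Theorem 3.1 is far below ordinary floating point precision, so the exact statement requires rational arithmetic. Algorithm A can also be run with a moderate $\delta$. With exact solves it still makes at most $L+2$ calls, and its error is at most $\delta\rho$ by Theorem 4.3.

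## 7. Conclusion

For rational data and an exact solver, the Pareto set of a bicriteria linear program can be computed with $L+2$ calls, about half of the earlier counts $2L+3$ and $2L+1$. Among criterion-space algorithms with a sufficiently large size bound, this is within one call of optimal on every problem and is exactly optimal on filled problems. For three or more criteria, we leave open how many calls can be saved by finding a vertex and confirming a facet at the same time.
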